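\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Runk}{R^{*}_{\mathrm{unk}}}
\allowdisplaybreaks

\begin{document}

\title{Coded Caching with Shared and Private Caches:\\ Exact Limits on Cache Sharing at Large Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coded caching with $N$ files and $K\le N$ users, where each user has a private cache of size $M_p$ and reads one shared helper cache of size $M_s$. Let $t=K(M_s+M_p)/N<K$ be a positive integer, and let $\cL_1$ be the largest number of users at a helper. Peter, Namboodiri and Rajan showed that, if the user-to-helper association is known during placement, the Maddah-Ali--Niesen rate $(K-t)/(t+1)$ is achievable for $M_s\le N\binom{K-\cL_1}{t-\cL_1}/\binom{K}{t}$. We prove that this condition is necessary. The converse holds for all codes when $t\ge K/2$ and $N\ge K+2(K-t)^4$, and for every $t$ and $N\ge K$ when the caches do not code across files. Under the same assumptions, if the association is unknown, $\cL_1\ge2$ and $t\le K-2$, then this rate is achievable only for $M_s=0$. Thus knowing the association can strictly lower the information-theoretic optimum. Both results follow from a structure theorem for codes that attain the Maddah-Ali--Niesen rate. For a known association and every $N\ge K\ge3$, we also find the optimal rate on a two-dimensional region of large memories, and the exact region in which the single-user cut-set bound is tight.
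\end{abstract}

\section{Introduction}
Coded caching lowers the peak load of a broadcast link by filling caches in advance, in such a way that one transmission can later serve several users. In the network of Maddah-Ali and Niesen \cite{MaN}, a server holds $N$ files and each of $K$ users has a dedicated cache of size $M$. When $t=KM/N$ is an integer, their scheme (the MaN scheme) has rate
\[
R_t\triangleq\frac{K-t}{t+1}.
\]
For $N\ge K$, this rate is optimal under uncoded placement \cite{WTP,YMA1}. Yu, Maddah-Ali and Avestimehr \cite{YMA2} proved that it is optimal among all codes in a range that includes $t\ge K/2$ with $N$ large. For users who share helper caches, the optimal rate under an uncoded placement that does not depend on the association was found in \cite{PUE}.

Peter, Namboodiri and Rajan \cite{PNR} combined the two models. Each user has a private cache of size $M_p$ and is attached to one of $\Lambda$ helper caches of size $M_s$. This network cannot do better than a dedicated cache network with $M=M_s+M_p$ \cite[Lemma~1]{PNR}. It needs less storage, however, since a helper keeps one copy of its contents for all its users. It is therefore natural to ask how much of $M$ can be moved to the helpers at no cost in rate. Scheme~1 of \cite{PNR} moves to a helper the MaN subfiles that all its users would have stored. If the busiest helper has $\cL_1$ users, this retains the rate $R_t$ for
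\begin{equation}
M_s\le N\theta_t,\qquad \theta_t\triangleq\binom{K-\cL_1}{t-\cL_1}\Big/\binom{K}{t}.
\label{eq:theta}
\end{equation}
The fraction $\theta_t$ is at most $(t/K)^{\cL_1}$, and the scheme needs the user-to-helper association during placement. One may hope that coded placement would remove either limitation. We show that, in a wide range of parameters, it removes neither.

The earlier converses do not decide these questions. The dedicated cache bound depends only on $M_s+M_p$. The index coding bound of \cite{PNR} concerns one fixed placement, and the cut-set bound of \cite{PNR} is in general too weak. The later work \cite{NPR} on this network addresses subpacketization under uncoded placement. In the related hotplug model, where the set of active users is unknown during placement, coded placement removes the cost of that uncertainty in all the solved cases, and it is open whether a cost ever remains \cite{MT,Tun}.

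Our approach is to describe the codes that attain $R_t$. The closest earlier work is \cite{YMA2}, from which we take two converse arguments. The new ingredients are an analysis of their equality case and an inequality that bounds the information common to several caches. Tian \cite{Tian} used linear programming to extract the entropy structure of optimal codes in particular small networks. Our structure theorem holds for any number of users.

\subsection*{Our Contributions}
The first three results concern an integer $t\in\{1,\dots,K-1\}$, under either of the following assumptions.
\begin{itemize}
\item[(A)] $t\ge K/2$ and $N\ge K+2(K-t)^4$. Placement and delivery are arbitrary.
\item[(B)] $N\ge K$ and the placement is \emph{file-wise}: each cache stores a separate, possibly nonlinear, function of each file. Delivery is arbitrary.
\end{itemize}
Our results are as follows.
\begin{itemize}
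\item In every code of rate $R_t$, the uncertainty about a file, given any $l$ users' caches and at least $l-1$ other files, is the same as in the MaN scheme. Moreover, no group of users has more cached information in common than in the MaN scheme (Theorem~\ref{thm:rigid}).
\item With a known association, $R_t$ is achievable if and only if \eqref{eq:theta} holds (Theorem~\ref{thm:known}).
\item With an unknown association, the threshold falls to zero if $\cL_1\ge2$ and $t\le K-2$. Otherwise it remains $N\theta_t$ (Theorem~\ref{thm:unknown}).
\item For a known association, arbitrary codes and every $N\ge K\ge3$, we reduce the range $M_s\ge N(1-1/\Lambda)$ exactly to the dedicated cache problem with $\cL_1$ users (Theorem~\ref{thm:common}). We also find the optimal rate explicitly on a region of large memories (Theorem~\ref{thm:band}). This identifies all memory pairs with optimal rate $1-M/N$, which extends and corrects \cite[Lemma~3]{PNR}.
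\end{itemize}

\noindent\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and $\binom nk=0$ unless $0\le k\le n$. A set used as a subscript denotes a collection, as in $W_A=(W_n:n\in A)$. The whole library is $W=W_{[N]}$.

Section~\ref{sec:setting} gives the model and Section~\ref{sec:rigid} proves the structure theorem. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown associations. Section~\ref{sec:large} derives the exact rates at large memory, and Section~\ref{sec:concl} concludes.

\section{Problem Setting}
\label{sec:setting}
Throughout, $N\ge K\ge3$, $\Lambda\le K$ and $M\triangleq M_s+M_p\le N$. The files $W_1,\dots,W_N$ are independent and uniform on $F$ bits. Helper $\lambda\in[\Lambda]$ stores $\cZ_\lambda$, and user $k\in[K]$ stores $Z_k$. These contents are functions of $W$.

An association $\cU=(\cU_1,\dots,\cU_\Lambda)$ partitions the users among the helpers. Its profile $\cL=(\cL_1,\dots,\cL_\Lambda)$ lists the group sizes in non-increasing order. A user $k\in\cU_\lambda$ has access to
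\[
V_k\triangleq(\cZ_\lambda,Z_k).
\]
For a demand vector $\mathbf d\in[N]^K$, the server broadcasts a function $X_{\mathbf d}$ of $W$. User $k$ must recover $W_{d_k}$ from $(X_{\mathbf d},V_k)$.

\subsection{Association known during placement}
Here the cache contents may depend on $\cU$. We number the helpers so that $|\cU_\lambda|=\cL_\lambda$.

\subsection{Association unknown during placement}
Here one placement must serve every association with profile $\cL$. The messages and decoders may depend on the association. We allow the placement to depend on $\cL$, which only strengthens the converse.

\subsection*{Performance measure}
A triple $(M_s,M_p,R)$ is achievable if there is a sequence of codes with $F\to\infty$ and the following two properties. Helper contents, private contents and messages have at most $(M_s+o(1))F$, $(M_p+o(1))F$ and $(R+o(1))F$ bits, respectively. The error probability vanishes for every demand vector. The set of achievable triples is closed, and it is convex by memory sharing.

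The least achievable rate is denoted by $R^*(M_s,M_p)$ for a known association and by $\Runk(M_s,M_p)$ for an unknown one. Clearly $R^*\le\Runk$. Under assumption (B), both symbols refer to the optimum over file-wise placements.

The converses in Sections~\ref{sec:rigid}--\ref{sec:unknown} use only demand vectors with distinct entries. They therefore also hold under the convention of \cite{PNR}, where the rate is evaluated on such demands.

\section{Structure of Codes that Attain the MaN Rate}
\label{sec:rigid}
In this section, $t\in[K-1]$, $M=Nt/K$, and
\[
r\triangleq K-t,\qquad u\triangleq 1-\frac MN=\frac rK,\qquad \mu_l\triangleq\binom{K-l}{t}\Big/\binom Kt .
\]
In the MaN scheme, each subfile is missed by $r$ users, and $\mu_l$ is the fraction of a file missed by all of $l$ given users.

\subsection{Preliminaries}
Consider a sequence of codes achieving $(M_s,M_p,R)$. Concatenating the $N!$ versions of each code obtained by permuting the files, we may assume that the codes are symmetric in the files \cite{Tian}. This operation preserves file-wise placement. Divide all joint entropies of files, caches and messages by the file size, and pass to a subsequence along which they converge.

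In Sections~\ref{sec:rigid}--\ref{sec:unknown}, $H$ denotes this limit. It satisfies the Shannon inequalities, and
\[
H(W_A)=|A|,\qquad H(\cZ_\lambda)\le M_s,\qquad H(Z_k)\le M_p,\qquad H(X_{\mathbf d})\le R.
\]
We say that $C'$ \emph{determines} $C$ if $H(C|C')=0$. The library determines every variable. By Fano's inequality, $(X_{\mathbf d},V_k)$ determines $W_{d_k}$.

For a collection $C$ of cache contents and $0\le j\le N-1$, define
\[
h_C(j)\triangleq H(W_n|C,W_A),\qquad |A|=j,\ n\notin A.
\]
By symmetry, this does not depend on $n$ or $A$. The function $h_C$ is non-increasing, and
\begin{equation}
\sum_{j=0}^{N-1}h_C(j)=H(W|C)=N-H(C).
\label{eq:sumh}
\end{equation}
For a file-wise placement, $h_C$ is constant. We write $h_I$ for $h_{V_I}$ and $h_k$ for $h_{V_k}$.

The first lemma is the sequential bound of \cite{YMA2,WBW}.

\begin{lem}
\label{lem:seq}
Let $\mathbf d$ have distinct entries. Let $k_1,\dots,k_l$ be distinct users, and put $I_i=\{k_1,\dots,k_i\}$. Then
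\[
\sum_{i=1}^{l}h_{I_i}(i-1)+H\big(X_{\mathbf d}\,\big|\,V_{I_l},W_{d_{k_1}},\dots,W_{d_{k_l}}\big)\le R.
\]
\end{lem}
\begin{IEEEproof}
For any collection $C$, decodability gives
\[
H(X_{\mathbf d}|C)\ge H(X_{\mathbf d}|C,V_k)=H(W_{d_k}|C,V_k)+H(X_{\mathbf d}|C,V_k,W_{d_k}).
\]
Start with $C$ empty and apply this for $k=k_1,\dots,k_l$ in turn.
\end{IEEEproof}

The second lemma adapts the argument behind \cite[Theorem~4]{YMA2}. We condition on the caches of some users, and we keep a nonnegative term that is not needed for a rate bound.

Fix $b\in[r]$, an integer $\alpha\ge1$ with $(\alpha-1)b\le N-K$, and a set $I$ of $r-b$ users. Label the other users $1,\dots,t+b$ in any order. Choose disjoint blocks $B_1,\dots,B_b$ of $\alpha$ files each. Call the remaining $N-\alpha b\ge K-b$ files \emph{spare}.

For $i\in[t]$, let $Y_i$ be a collection of $\alpha$ messages. In the $j$th of them, user $i+c$ requests the $j$th file of $B_c$ for every $c\in[b]$, and the other $K-b$ users request distinct spare files. Put
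\[
T_i=(Y_i,\dots,Y_t),\qquad T_{t+1}=\emptyset,\qquad C_c=(V_I,\text{spare files},B_1,\dots,B_c)\quad(0\le c\le b).
\]
The collection $T_i$ has $\alpha(t-i+1)$ messages. In all of them, the users in $I\cup\{i\}$ request spare files.

\begin{lem}
\label{lem:chain}
With this notation,
\begin{equation}
\sum_{i=1}^{t}H(W|C_0,V_i)+\sum_{c=0}^{b-1}H(W|C_c,V_{t+1+c})+\sum_{c=0}^{b-1}H(V_{c+1}|T_1,C_c)
\le\sum_{i=1}^{t}H(T_i|C_0,V_i)+\sum_{c=0}^{b-1}H(W|C_c).
\label{eq:chain}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $a_{i,c}=H(T_i,V_{i+c}|C_c)$ and $\Sigma_c=\sum_{i=1}^ta_{i,c}$. For $i\in[t]$ and $0\le c<b$, submodularity gives
\[
H(T_i|C_c)+a_{i+1,c}\ge H(T_{i+1}|C_c)+H(T_i,V_{i+c+1}|C_c).
\]
User $i+c+1$ decodes $B_{c+1}$ from $Y_i$, so the last term equals $H(B_{c+1}|C_c)+a_{i,c+1}$. Sum over $i$, and use $H(T_1|C_c)=a_{1,c}-H(V_{c+1}|T_1,C_c)$. This yields
\[
\Sigma_c+a_{t+1,c}\ge\Sigma_{c+1}+tH(B_{c+1}|C_c)+H(V_{c+1}|T_1,C_c).
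\]
Since $C_b$ contains the library, $\Sigma_b=0$. Summing over $c$ therefore gives
\[
\Sigma_0+\sum_{c=0}^{b-1}a_{t+1,c}\ge tH(W|C_0)+\sum_{c=0}^{b-1}H(V_{c+1}|T_1,C_c).
\]
To obtain \eqref{eq:chain}, substitute $a_{i,0}=H(T_i|C_0,V_i)+H(W|C_0)-H(W|C_0,V_i)$ and $a_{t+1,c}=H(W|C_c)-H(W|C_c,V_{t+1+c})$.
\end{IEEEproof}

\subsection{The structure theorem}
The following theorem uses the memory constraints only through $H(V_k)\le M$. In particular, it applies to dedicated cache networks.

\begin{thm}
\label{thm:rigid}
Let $M=Nt/K$ with $t\in[K-1]$, and assume (A) or (B). Suppose that a sequence of codes achieves a rate $R\le R_t$ for a given association. Then $R=R_t$, and the limiting entropy function of the symmetrized codes has the following properties.
\begin{enumerate}
\item[(i)] For every nonempty $I\subseteq[K]$ and every $j\ge|I|-1$, we have $h_I(j)=\mu_{|I|}$. In particular, $H(V_k)=M$ for every $k$.
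\item[(ii)] Let $C$ be a collection of cache contents. Let $\nu(C)$ be the number of sets $S\subseteq[K]$ with $|S|=r$ such that $(V_S,W_{[N-1]})$ determines $C$. Then
\begin{equation}
H(C)\le N\left(1-\frac{\nu(C)}{\binom Kt}\right).
\label{eq:commoninfo}
\end{equation}
\end{enumerate}
\end{thm}

The inequality $R\ge R_t$ is not new: it follows from the argument of \cite{YMA2}. The new statements are (i) and (ii).

\begin{IEEEproof}
Every message has entropy at most $R_t=r/(t+1)$. We will use the identity
\begin{equation}
\left[tr+\binom{r+1}2\right]u=\binom{t+1}2(R_t-u)+\binom{r+1}2,
\label{eq:identity}
\end{equation}
which follows from $tr+\binom{r+1}2+\binom{t+1}2=\binom{K+1}2$. Put $\alpha_0=1+\lfloor(N-K)/r\rfloor$. Under (A), we have $\alpha_0\ge2r^3+1$.

\textit{1) Single users:} We first show that $h_k(j)=u$ for all $k$ and $j$. By \eqref{eq:sumh}, $\sum_jh_k(j)\ge Nu$, and hence $h_k(0)\ge u$. Define
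\[
\sigma=\frac1K\sum_{k}h_k(0)-u\ge0,\qquad G(j)=\frac1K\sum_k\sum_{i=j}^{N-1}h_k(i).
\]
Apply Lemma~\ref{lem:chain} with $b=r$ and $\alpha=\alpha_0$. There are $\beta=N-\alpha_0r\le K-1$ spare files. By Lemma~\ref{lem:seq}, each message in $T_i$ has entropy at most $R_t-h_i(0)$ given $(C_0,V_i)$. Drop the third sum in \eqref{eq:chain} and average over all labelings of the users. We obtain
\begin{equation}
tG(\beta)+\sum_{c=0}^{r-1}G(\beta+c\alpha_0)\le\alpha_0\binom{t+1}2(R_t-u-\sigma)+\alpha_0\binom{r+1}2.
\label{eq:avg}
\end{equation}
Under (B), $G(j)\ge(N-j)u$. Then \eqref{eq:identity} and \eqref{eq:avg} give $\sigma=0$.

Under (A), monotonicity gives $G(j)\ge Nu-j(u+\sigma)$. Substituting this in \eqref{eq:avg} and using \eqref{eq:identity}, we get
\[
0\ge\sigma\left[\alpha_0\binom{t+1}2-\alpha_0\binom r2-K\beta\right]=\sigma K\left[\frac{\alpha_0(t-r+1)}2-\beta\right].
\]
Since $t\ge r$, we have $\beta\le K-1\le(2r-1)(t-r+1)$. Also $\alpha_0\ge2r^3+1>4r-2$. The last bracket is therefore positive, and again $\sigma=0$.

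In both cases, $h_k(0)=u$ for every $k$. As $h_k$ is non-increasing and has sum at least $Nu$, it is constant.

\textit{2) The sequential bound is tight for every order of the users:} Apply Lemma~\ref{lem:chain} again, now with $b=r$, $\alpha=1$ and an arbitrary labeling. By Step~1, the first two sums in \eqref{eq:chain} add up to the left side of \eqref{eq:identity}. The right side of \eqref{eq:chain} is at most the right side of \eqref{eq:identity}. Hence the third sum vanishes. This means that $(T_1,C_{l-1})$ determines $V_1,\dots,V_l$ for each $l\in[r]$.

Now $H(W|C_0)=r$, and $T_1$ consists of $t$ messages. Therefore
\begin{align}
R_t=r-tR_t&\le H(W|T_1,C_0)=\sum_{l=1}^rH(B_l|T_1,C_{l-1})=\sum_{l=1}^rH(B_l|T_1,C_{l-1},V_{[l]})\notag\\
&\le\sum_{l=1}^rh_{[l]}(N-r+l-1)\le\sum_{l=1}^rh_{[l]}(l-1)\le R\le R_t,
\label{eq:loop}
\end{align}
where the bound by $R$ is Lemma~\ref{lem:seq}. Equality holds throughout, and in particular $R=R_t$.

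The labeling was arbitrary. Thus, for each set $I$ of size $l\in[r]$, the function $h_I$ has a constant value $u_I$ on the range $l-1\le j\le N-r+l-1$. Moreover, $u_{I_1}+\dots+u_{I_r}=R_t$ for every chain $I_1\subset\dots\subset I_r$ with $|I_l|=l$.

Two $l$-sets that differ by an exchange of one element lie in two chains that agree at all other levels. They therefore have the same value. It follows that $u_I$ depends only on $l=|I|$, and we call it $u_l$. Put $u_0=1$ and $\rho_l=u_{l+1}+\dots+u_r$, so that $\rho_r=0$. For $|I|=l\in[r]$, we have shown that
\begin{equation}
h_I(j)=u_l\qquad\text{for } l-1\le j\le N-r+l-1.
\label{eq:plateau}
\end{equation}
For distinct demands, Lemma~\ref{lem:seq} now gives
\begin{equation}
H\big(X_{\mathbf d}\,\big|\,V_I,(W_{d_k})_{k\in I}\big)\le\rho_l .
\label{eq:residual}
\end{equation}

\textit{3) A splitting inequality:} Let $D=W_{[N-1]}$. For each user $k$, let $X^k$ be the message for some vector of distinct demands in which user $k$ requests $W_N$. For any collection $C'$,
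\begin{align*}
H(W_N|D,C')&=H(X^k|D,C')+H(W_N|D,C',X^k)\\
&\ge H(W_N|D,C',V_k)+H(W_N|D,C',X^k).
\end{align*}
The equality holds because $W$ determines $X^k$. The inequality holds because $H(X^k|D,C')\ge H(X^k|D,C',V_k)$ and $(X^k,V_k)$ determines $W_N$. Start with $C'=C$, and split every term in this way for $k=1,\dots,K$ in turn. This gives
\begin{equation}
H(W_N|D,C)\ge\sum_{S\subseteq[K]}H\big(W_N\,\big|\,D,C,V_S,(X^k)_{k\notin S}\big).
\label{eq:split}
\end{equation}

Let $|S|=r$ and $k\notin S$. In $X^k$, the users of $S$ request files from $D$. Since $\rho_r=0$, \eqref{eq:residual} shows that $(D,V_S)$ determines $X^k$. If $(D,V_S)$ also determines $C$, then the term of $S$ in \eqref{eq:split} equals $h_S(N-1)$. By \eqref{eq:plateau}, this is $u_r$. Hence
\begin{equation}
h_C(N-1)\ge\nu(C)\,u_r .
\label{eq:count}
\end{equation}
Taking $C=V_I$ with $|I|=l\le r$, and counting the sets $S\supseteq I$, we get
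\begin{equation}
h_I(j)\ge h_I(N-1)\ge\binom{K-l}{t}u_r\qquad\text{for all } j.
\label{eq:floor}
\end{equation}

\textit{4) The values $u_l$:} Applying Lemma~\ref{lem:chain} with nonempty sets $I$, together with \eqref{eq:plateau}, \eqref{eq:residual} and \eqref{eq:floor}, yields
\begin{equation}
u_l=\mu_l\qquad\text{for all } l\in[r].
\label{eq:values}
\end{equation}
The calculation is given in Appendix~\ref{app:values}. In particular, $u_r=1/\binom Kt$.

For $|I|\le r$, statement (i) now follows from \eqref{eq:plateau}, \eqref{eq:floor} and the monotonicity of $h_I$. For $|I|>r$, apply Lemma~\ref{lem:seq} to $r+1$ users of $I$. The first $r$ terms already add up to $R_t$, so $h_I(r)=0=\mu_{|I|}$. The equality $H(V_k)=M$ follows from \eqref{eq:sumh}. Finally, \eqref{eq:sumh} and \eqref{eq:count} give
\[
N-H(C)\ge Nh_C(N-1)\ge N\nu(C)\Big/\binom Kt,
\]
which is (ii).
\end{IEEEproof}

\begin{rem}
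In the MaN scheme, the term of an $r$-set $S$ in \eqref{eq:split}, with $C$ empty, is the size of the subfile missed by exactly the users in $S$. A general code has no such subfiles. Inequality \eqref{eq:split} lets us count as though it did.
\end{rem}

\section{Networks with a Known Association}
\label{sec:known}
We now show that the memory range of Scheme~1 in \cite{PNR} cannot be enlarged at the points covered by Theorem~\ref{thm:rigid}.

\begin{thm}
\label{thm:known}
Let $M_s+M_p=Nt/K$ with $t\in[K-1]$, and assume (A) or (B). For every profile $\cL$,
\[
R^*(M_s,M_p)=R_t\quad\text{if } M_s\le N\theta_t,\qquad\qquad R^*(M_s,M_p)>R_t\quad\text{if } M_s>N\theta_t .
\]
\end{thm}
\begin{IEEEproof}
\textit{1) Achievability:} This is Scheme~1 of \cite{PNR}. In the MaN placement, the users of any helper have at least a fraction $\theta_t$ of each file in common. The helper stores a fraction $M_s/N$ of each file, taken from this common part. Each user stores the rest of its MaN cache, and the delivery is unchanged. If $t<\cL_1$, then $\theta_t=0$ and this is the MaN scheme itself.

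\textit{2) Converse:} Theorem~\ref{thm:rigid} gives $R^*\ge R_t$. Suppose that $R_t$ is achievable. The content $\cZ_1$ is part of $V_S$ whenever $S$ meets $\cU_1$. Therefore
\[
\nu(\cZ_1)\ge\binom Kr-\binom{K-\cL_1}{r}=(1-\theta_t)\binom Kt .
\]
By \eqref{eq:commoninfo}, $H(\cZ_1)\le N\theta_t$. For a user $k\in\cU_1$, Theorem~\ref{thm:rigid}(i) gives
\[
M_s+M_p=H(V_k)\le H(\cZ_1)+H(Z_k)\le N\theta_t+M_p .
\]
Thus $M_s\le N\theta_t$. Since the set of achievable triples is closed, $R^*>R_t$ for every larger $M_s$.
\end{IEEEproof}

\begin{example}
$K=6$, $\Lambda=2$, $\cL=(3,3)$, $N=180$, $M_s+M_p=90$.
\end{example}
Here $t=3$ and (A) holds. With dedicated caches, the optimal rate is $3/4$. As $\theta_3=1/20$, this rate can be kept if and only if $M_s\le9$. The cut-set bound of \cite[Theorem~4]{PNR} does not exclude the rate $3/4$ until $M_s$ exceeds $67.5$.

\section{Networks with an Unknown Association}
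\label{sec:unknown}
The comparisons in \cite{PNR} show that the schemes designed there for a known association can outperform the scheme designed for an unknown one. The next theorem compares the optimal rates.

\begin{thm}
\label{thm:unknown}
Let $M_s+M_p=Nt/K$ with $t\in[K-1]$, and assume (A) or (B).
\begin{enumerate}
\item[(i)] If $\cL_1\ge2$ and $t\le K-2$, then $\Runk(M_s,M_p)=R_t$ if and only if $M_s=0$.
\item[(ii)] If $\cL_1=1$ or $t=K-1$, then $\Runk(M_s,M_p)=R_t$ if and only if $M_s\le N\theta_t$.
\end{enumerate}
In particular, $R^*(M_s,M_p)<\Runk(M_s,M_p)$ whenever $2\le\cL_1\le t\le K-2$ and $0<M_s\le N\theta_t$.
\end{thm}
\begin{IEEEproof}
We have $\Runk\ge R^*\ge R_t$, and the MaN scheme achieves $R_t$ at $M_s=0$. The necessity in (ii) follows from Theorem~\ref{thm:known}. It remains to prove the necessity in (i) and the sufficiency in (ii).

\textit{1) Converse for (i):} Suppose that $R_t$ is achievable. We use only the associations in which helper $\lambda$ has $\cL_\lambda$ users. Take the limit $H$ jointly over the messages of all these associations. Theorem~\ref{thm:rigid} applies to each of them, with the same cache contents.

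Let $D=W_{[N-1]}$, and let $C$ consist of the contents of all helpers with $\cL_\lambda\ge1$. Fix two users $i\ne j$ and a helper $\lambda\ne1$ with $\cL_\lambda\ge1$. Since $\cL_1\ge2$, some association attaches both users to helper~1. Another attaches $i$ to helper~1 and $j$ to helper~$\lambda$. Theorem~\ref{thm:rigid}(i), applied to these two associations, gives
\[
H(W_N|D,Z_i,Z_j,\cZ_1)=\mu_2=H(W_N|D,Z_i,Z_j,\cZ_1,\cZ_\lambda).
\]
The difference of the two entropies is $H(\cZ_\lambda|D,Z_i,Z_j,\cZ_1)$, which is therefore zero. As this holds for every such $\lambda$,
\begin{equation}
H(W_N|D,Z_i,Z_j,C)=\mu_2\qquad\text{for all } i\ne j.
\label{eq:allhelpers}
\end{equation}
If helper~1 is the only one in use, \eqref{eq:allhelpers} follows from the first association alone.

Now fix one association. For any $i\ne j$, Theorem~\ref{thm:rigid}(i) and \eqref{eq:allhelpers} give
\[
H(C|D,V_i,V_j)=H(W_N|D,V_i,V_j)-H(W_N|D,Z_i,Z_j,C)=0 .
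\]
Since $r\ge2$, every $r$-set is counted in $\nu(C)$. Hence $H(C)=0$ by \eqref{eq:commoninfo}. Then $M_s+M_p=H(V_k)\le M_p$, so $M_s=0$.

\textit{2) Achievability for $\cL_1=1$:} Here $\Lambda=K$. Run the MaN scheme with parameter $t$ on a fraction $M_s/M$ of every file using the helpers. Run it again on the remaining fraction using the private caches. This is the scheme of \cite[Theorem~1]{PNR} with $f=M_s/M$, and its rate is $R_t$.

\textit{3) Achievability for $t=K-1$:} Write $L=\cL_1$. By memory sharing with the point $M_s=0$, it suffices to treat $M_s=N(K-L)/K$ and $M_p=N(L-1)/K$. We use a coded placement in general position, in the spirit of the large-memory hotplug scheme of \cite{MT}.

\textit{Placement:} View each file as a sequence of vectors of length $K$ over a large finite field of characteristic two, and treat all these vectors alike. For every $n$, helper $\lambda$ stores $\mathbf A_\lambda W_n$ and user $k$ stores $\mathbf P_kW_n$. The matrices $\mathbf A_\lambda$ and $\mathbf P_k$ have $K-L$ and $L-1$ rows, respectively.

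Fix an association. For $k\in\cU_\lambda$, stack $\mathbf A_\lambda$ and $\mathbf P_k$ into a $(K-1)\times K$ matrix. Let $\mathbf v_k$ be its vector of signed maximal minors. If $\mathbf v_k\neq0$, the matrix has rank $K-1$ and $\mathbf v_k$ spans its kernel.

The determinant $\det(\mathbf v_1,\dots,\mathbf v_K)$ is a nonzero polynomial in the matrix entries. To see this, choose $L$-sets $E_\lambda$ with $\cU_\lambda\subseteq E_\lambda\subseteq[K]$. Let $\mathbf A_\lambda$ select the coordinates outside $E_\lambda$. For $k\in\cU_\lambda$, let $\mathbf P_k$ select those in $E_\lambda\setminus\{k\}$. Then $\mathbf v_k$ is the $k$th unit vector. There are finitely many associations, so over a large enough field one choice of matrices makes all these determinants nonzero. We use such a choice.

\textit{Delivery and decoding:} Once the association is known, let $\mathbf g_1,\dots,\mathbf g_K$ be the basis dual to $\mathbf v_1,\dots,\mathbf v_K$. The server sends $\sum_j\mathbf g_j^{\mathsf T}W_{d_j}$, at rate $1/K=R_{K-1}$. For $j\ne k$ we have $\mathbf g_j^{\mathsf T}\mathbf v_k=0$, so user $k$ can compute $\mathbf g_j^{\mathsf T}W_n$ for every $n$. It therefore obtains $\mathbf g_k^{\mathsf T}W_{d_k}$ from the message and recovers its file.
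\end{IEEEproof}

\begin{example}
$K=4$, $\Lambda=2$, $\cL=(2,2)$, $N=36$.
\label{ex:four}
\end{example}
Assumption (A) holds for $t=2$ and $t=3$. For $t=3$, we get $R^*(18,9)=\Runk(18,9)=1/4$. For $t=2$, we get $R^*(6,12)=2/3<\Runk(6,12)$. The server knows that each helper will have two users. The loss comes only from not knowing which two.

\begin{rem}
The converses above use finitely many linear constraints on the vector $H$. For fixed $M$, the least $R$ that these constraints allow is the value of a linear program, and hence is a piecewise linear convex function of $M_s$. It equals $R_t$ at the threshold and exceeds $R_t$ beyond it. The excess rate in Theorems~\ref{thm:known} and~\ref{thm:unknown} therefore grows at least linearly beyond the threshold. We do not estimate the slope, which may depend on $N$, $K$, $t$ and $\cL$.
\end{rem}

\section{Lower Bound and Exact Rates at Large Memory}
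\label{sec:large}
In this section, the codes are arbitrary, $N\ge K$ is arbitrary, and $KM/N$ need not be an integer. Put
\[
u=1-\frac{M_s+M_p}N,\qquad\varepsilon=1-\frac{M_s}N .
\]
Let $R^*_L(m)$ be the optimal rate of the dedicated cache network with $N$ files, $L$ users and cache size $m$. The first result says that the best use of a cache common to all users, coded or not, is to shorten every file.

\begin{thm}
\label{thm:common}
For every profile and every $M_s<N$,
\begin{equation}
R^*(M_s,M_p)\ge\varepsilon\,R^*_{\cL_1}(M_p/\varepsilon).
\label{eq:reduction}
\end{equation}
Equality holds if $M_s\ge N(1-1/\Lambda)$.
\end{thm}
\begin{IEEEproof}
Given the content of helper~1, the files are in general dependent. Appendix~\ref{app:cover} turns a code for these dependent files into a code for independent files of size $\varepsilon$, which proves \eqref{eq:reduction}.

Now let $\varepsilon\le1/\Lambda$. Choose $\Lambda$ disjoint segments of size $\varepsilon$ in every file. Helper $\lambda$ stores everything except the $\lambda$th segments. Its users run an optimal $\cL_1$-user code on those segments, with fictitious users added if necessary. The server sends the XOR of the $\Lambda$ resulting messages. Each user computes the messages of the other groups from its helper and cancels them.
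\end{IEEEproof}

When $\varepsilon=1/\Lambda$ and the MaN scheme is the component code, this construction is Scheme~2 of \cite{PNR}.

To evaluate \eqref{eq:reduction}, we use the following case of \cite[Theorem~4]{YMA2}. Let $1\le n<L\le N$, $\alpha=\lfloor(N-1)/(L-n)\rfloor$ and $\beta=N-\alpha(L-n)$. If $2\beta\le\alpha(2n+1-L)$, then
\begin{equation}
R^*_L(m)\ge\frac{2L-n+1}{n+1}-\frac{L(L+1)}{n(n+1)}\cdot\frac mN .
\label{eq:yma}
\end{equation}
The right side is the line through the MaN points with parameters $n-1$ and $n$. This bound uses repeated demands.

\begin{thm}
\label{thm:band}
Define
\[
\delta=\max\left\{0,\ \frac{Ku-1}{\binom K2},\ \frac{\cL_1u-\varepsilon}{\binom{\cL_1}2}\right\},\qquad\kappa=\cL_1-\frac{\binom{\cL_1}2}{K-1},
\]
where the last term of the maximum is omitted if $\cL_1=1$. Then $R^*(M_s,M_p)\ge u+\delta$. Equality holds if $u\le2/K$ and at least one of the following is true:
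\begin{enumerate}
\item[(i)] $\varepsilon\ge\kappa u$;
\item[(ii)] the profile is uniform and $\varepsilon\ge\cL_1u/2$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The case $M_s=N$ is trivial, so let $M_s<N$.

\textit{1) Converse:} Take $n=L-1$ in \eqref{eq:yma}. Its condition becomes $(N-1)(L-1)\ge2$, which holds for $L\ge2$. With $v=1-m/N$, the bound reads
\[
R^*_L(m)\ge v+\frac{Lv-1}{\binom L2}.
\]
Use it with $L=K$ in the inequality $R^*(M_s,M_p)\ge R^*_K(M)$, and with $L=\cL_1$ in \eqref{eq:reduction}. Together with the single-user cut-set bound $R^*\ge u$, this gives $R^*\ge u+\delta$.

\textit{2) Achievability under (i):} The conditions $u\le2/K$ and $\varepsilon\ge\kappa u$ are together equivalent to $(K-1)\delta\le u$. Split each file $W_n$ into the following pieces, indexed by the users who will miss them:
\begin{itemize}
\item a piece $W_{n,\{i,j\}}$ of size $\delta$ for every pair of users;
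\item a piece $W_{n,\{i\}}$ of size $u-(K-1)\delta$ for every user;
\item a piece $W_{n,\emptyset}$ of the remaining size $1-Ku+\binom K2\delta\ge0$.
\end{itemize}
Each user misses a fraction $u$ of each file. The pieces missed by at least one user of a given helper have total size at most $\cL_1u-\binom{\cL_1}2\delta\le\varepsilon$. The helper can therefore store a fraction $1-\varepsilon$ of each file from the other pieces. The rest of what each user needs fits in its private cache.

The server sends $\bigoplus_iW_{d_i,\{i\}}$ and, for every $j\in[K]$, the sum $\bigoplus_{i\ne j}W_{d_i,\{i,j\}}$. In each sum that contains a term for user $i$, that user knows all the other terms. The rate is $u-(K-1)\delta+K\delta=u+\delta$.

\textit{3) Achievability under (ii):} Write $L=\cL_1=K/\Lambda$. By the previous case, we may assume $Lu/2\le\varepsilon<\kappa u$. Since $\varepsilon\ge u$, this forces $L\ge2$. The pair $(u,\varepsilon)$ then lies in the triangle with vertices
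\[
(0,0),\qquad(2/K,\,L/K),\qquad(2/K,\,2\kappa/K).
\]
The affine function $u+(Lu-\varepsilon)/\binom L2$ is an achievable rate at each vertex. At the first, it is zero. At the second, it equals $2\varepsilon/(L-1)$, which is achieved by the construction of Theorem~\ref{thm:common} with the $L$-user MaN scheme of parameter $L-2$. The third vertex is covered by (i). Memory sharing completes the proof.
\end{IEEEproof}

For a uniform profile, every pair with $u\le2/K$ that is not covered by (ii) has $\varepsilon<1/\Lambda$. Thus Theorems~\ref{thm:common} and~\ref{thm:band} together cover the whole band $M\ge N(1-2/K)$, either explicitly or in terms of $R^*_{\cL_1}$.

\begin{corollary}
\label{cor:cutset}
For every profile, $R^*(M_s,M_p)=1-M/N$ if and only if
\begin{equation}
M\ge N\left(1-\frac1K\right)\qquad\text{and}\qquad M_p\ge(\cL_1-1)(N-M).
\label{eq:region}
\end{equation}
\end{corollary}
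\begin{IEEEproof}
Condition \eqref{eq:region} is equivalent to $\delta=0$. If $\delta>0$, then $R^*>u$. If $\delta=0$, then $(K-1)\delta\le u$, and Theorem~\ref{thm:band}(i) applies.
\end{IEEEproof}

\begin{rem}
In \cite[Lemma~3]{PNR}, the rate $1-M/N$ is stated to be optimal whenever $M_s\ge N(1-1/\Lambda)$ and $M\ge N(1-1/(\Lambda\cL_1))$. The memory-sharing proof given there covers only those pairs that also satisfy the second condition of \eqref{eq:region}. That condition cannot be dropped. For $N=K=4$, $\cL=(2,2)$, $M_s=3$ and $M_p=0$, the optimal rate is $1/2$, whereas $1-M/N=1/4$. On the other hand, Corollary~\ref{cor:cutset} shows that no lower bound on $M_s$ is needed, and that $\Lambda\cL_1$ can be replaced by $K$.
\end{rem}

Theorem~\ref{thm:common} also limits any possible improvement on half of the triangle of memory pairs.

\begin{corollary}
Let $M_s<N$, $M_s+2M_p\ge N$ and $N\ge\cL_1^2/2+1$. Then the scheme of \cite[Theorem~1]{PNR} with $f=M_s/N$, which does not use the association, has rate at most $(1+2/\cL_1)\,R^*(M_s,M_p)$.
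\end{corollary}
\begin{IEEEproof}
Let $L=\cL_1$ and $q=M_p/(N-M_s)\ge1/2$. The scheme stores the same part of every file in all helpers and runs the MaN scheme on the rest. The MaN rate at cache fraction $q$ is at most $(1-q)/q$ \cite{YMA2}. Hence the scheme has rate at most $\varepsilon(1-q)/q$.

Let $n=\lceil Lq\rceil\ge L/2$. If $n<L$, then \eqref{eq:yma} applies, because $\beta\le L-n\le L/2$ and $\alpha\ge L$. If $n=L$, use the cut-set bound $1-q$. In both cases, $R^*_L(Nq)$ is at least the linear interpolation, between consecutive integers, of the convex function $(L-x)/(x+1)$ at $x=Lq$. By \eqref{eq:reduction}, $R^*\ge\varepsilon(1-q)/(q+1/L)$. The claim follows from $1+1/(Lq)\le1+2/L$.
\end{IEEEproof}

\subsection*{Numerical comparisons}
Consider the network of Example~\ref{ex:four} with $M_s+M_p=18$. Theorem~\ref{thm:band} gives $R^*=\max\{2/3,\ 1/2+M_s/36\}$. The table compares this with the two lower bounds of \cite{PNR} that apply to arbitrary codes.
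\begin{center}
\begin{tabular}{l|cccccc}
$M_s$ & $0$ & $6$ & $9$ & $12$ & $15$ & $18$\\ \hline
Dedicated cache bound & $2/3$ & $2/3$ & $2/3$ & $2/3$ & $2/3$ & $2/3$\\
Cut-set bound & $1/2$ & $1/2$ & $1/2$ & $2/3$ & $5/6$ & $1$\\
Optimal rate $R^*$ & $2/3$ & $2/3$ & $3/4$ & $5/6$ & $11/12$ & $1$
\end{tabular}
\end{center}

Theorem~\ref{thm:band} also settles two examples of \cite{PNR} in which $N=K$. In Example~2 there, $K=6$, $\cL=(3,2,1)$ and $M=4$. We get $R^*\ge1/3+M_s/18$, so the helper size $6/5$ used there is the largest that permits the rate $2/5$. In Example~4 there, $K=4$, $\cL=(2,2)$, $M_s=2$ and $M_p=1/2$. We get $R^*=5/8$, so Scheme~2 is optimal among all codes at that point.

\section{Conclusion}
\label{sec:concl}
We determined how much cache memory can be shared without exceeding the MaN rate at an integer $t$. The result covers all codes when $t\ge K/2$ and $N\ge K+2(K-t)^4$, and all file-wise placements when $N\ge K$. With a known association, the limit is the one attained by Scheme~1 of \cite{PNR}. With an unknown association, the limit is zero unless $t=K-1$ or each helper serves a single user. We also obtained exact rates on a region of large memories.

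Three questions remain open. The first is the threshold at non-integer $t<K-2$. The second is whether coding across files can raise the threshold outside assumption (A), in cases not covered by Theorem~\ref{thm:band}. The third is the size of the gap between $\Runk$ and $R^*$ at the points where we have shown it to be positive.

\appendices
\section{Proof of \eqref{eq:values}}
\label{app:values}
Put $x_l=u_l/\mu_l$. Step~1 gives $x_1=1$, so we may assume $r\ge2$. By \eqref{eq:floor}, $h_J(j)\ge\mu_lx_r$ for all $j$ and all $J$ with $|J|=l$. Define
\[
\Delta=\max_{l\in[r]}(x_l-x_r)\ \text{ under (A)},\qquad\qquad\Delta=0\ \text{ under (B)}.
\]
Let $|J|=l\in[r]$. By \eqref{eq:plateau} and monotonicity, $h_J(j)\ge u_l$ except possibly for the last $r-l$ values of $j$. For those values,
\begin{equation}
h_J(j)\ge u_l-\mu_l\Delta .
\label{eq:tail}
\end{equation}
Under (A), this follows from $h_J(j)\ge\mu_lx_r$. Under (B), it holds because $h_J$ is constant.

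Fix $l$ with $2\le l\le r$, and put $b=r-l+1$. Apply Lemma~\ref{lem:chain} with this $b$, with $\alpha=\alpha_0$, and with a set $I$ of $l-1$ users. We bound its terms as follows.
\begin{itemize}
\item There are at least $K-b\ge l$ spare files. By \eqref{eq:plateau} and monotonicity, $H(W|C_c)\le\alpha_0(b-c)u_{l-1}$.
\item For $k\notin I$, the chain rule and \eqref{eq:tail} give $H(W|C_c,V_k)\ge\alpha_0(b-c)u_l-(b-1)\mu_l\Delta$.
\item By \eqref{eq:residual}, $H(T_i|C_0,V_i)\le\alpha_0(t-i+1)\rho_l$.
\end{itemize}
Dropping the third sum in \eqref{eq:chain} and dividing by $\alpha_0$, we obtain
\begin{equation}
\left[tb+\binom{b+1}2\right]u_l-\binom{t+1}2\rho_l-\binom{b+1}2u_{l-1}\le\frac{(t+b)(b-1)}{\alpha_0}\,\mu_l\Delta .
\label{eq:level}
\end{equation}

For $l\in[r]$, define
\[
e_l=(r-l)u_l-(t+1)\rho_l,\qquad y_l=e_l/\mu_{l-1}.
\]
Then $e_r=0$, and $e_1=(r-1)u-(t+1)(R_t-u)=Ku-r=0$. Using $\rho_{l-1}=u_l+\rho_l$, we find that twice the left side of \eqref{eq:level} equals $(t+b+1)e_l-(b+1)e_{l-1}$. We also have
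\begin{equation}
(t+b)\mu_l=b\mu_{l-1},\qquad(t+b+1)\mu_{l-1}=(b+1)\mu_{l-2}.
\label{eq:mu}
\end{equation}
Thus \eqref{eq:level} becomes
\[
y_l\le y_{l-1}+\frac{2b(b-1)}{\alpha_0(t+b+1)}\,\Delta .
\]
As $b$ ranges over $[r-1]$, the error terms add up to at most
\[
\eta\triangleq\frac{2r^3}{3\alpha_0t}\,\Delta .
\]
Since $y_1=0$, we get $y_l\le\eta$ for all $l$. Since $y_r=0$, we get $y_l\ge-\eta$ for all $l$.

Next, by \eqref{eq:mu},
\[
e_{l-1}-e_l=bu_{l-1}-(t+b)u_l=b\mu_{l-1}(x_{l-1}-x_l).
\]
It follows that
\[
|x_{l-1}-x_l|\le\frac{\mu_{l-2}+\mu_{l-1}}{b\mu_{l-1}}\,\eta=\left(\frac2b+\frac t{b(b+1)}\right)\eta .
\]
Summing over $l$ gives
\begin{equation}
\sum_{l=2}^r|x_{l-1}-x_l|\le(2r+t)\eta .
\label{eq:variation}
\end{equation}
Under (A), we have $r\le t$, so \eqref{eq:variation} implies $\Delta\le3t\eta=(2r^3/\alpha_0)\Delta$. As $\alpha_0>2r^3$, this forces $\Delta=0$. Under (B), $\Delta=0$ by definition. In both cases $\eta=0$, and \eqref{eq:variation} gives $x_l=x_1=1$ for all $l\in[r]$.

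\section{Proof of \eqref{eq:reduction}}
\label{app:cover}
Take a code from a sequence achieving $(M_s,M_p,R)$. Let $F$ be so large that the error probabilities, summed over all demand vectors, are at most $1/2$. Here $H$ denotes ordinary entropy in bits, and $o(1)$ refers to $F\to\infty$.

\textit{1) A code for dependent files:} At least half of all libraries cause no error under any demand. Hence there is a set $\mathcal B$ of at least $2^{(N-M_s-o(1))F}$ such libraries on which $\cZ_1$ is constant. On $\mathcal B$, the users of $\cU_1$ decode without error and without reading their helper.

Take $N!$ independent uniform elements of $\mathcal B$. Apply a different permutation of the files to each, and concatenate the results file by file. This gives an exchangeable library $\tilde W=(\tilde W_1,\dots,\tilde W_N)$ with
\[
g\triangleq H(\tilde W)/N\ge N!\,(\varepsilon-o(1))F .
\]
By exchangeability, the entropies $H(\tilde W_{j+1}|\tilde W_{[j]})$ are non-increasing in $j$. Hence $H(\tilde W_A)\ge|A|g$ for every $A\subseteq[N]$.

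Let $p$ be the law of $n$ independent copies of $\tilde W$, viewed as a library $x=(x_1,\dots,x_N)$. Run the original code on each component, with the files relabeled accordingly. This serves $\cL_1$ users without error on the support of $p$. The caches have at most $nN!(M_p+o(1))F$ bits, and the messages have at most $nN!(R+o(1))F$ bits.

\textit{2) Embedding independent files:} We use the second-moment covering argument of El Gamal and van der Meulen \cite{EvM}. Fix a small $\gamma>0$. Let $\mathcal G$ be the set of all $x$ in the support of $p$ whose marginal probabilities satisfy
\[
p(x_A)\le2^{-n|A|(g-\gamma)}\qquad\text{for every nonempty }A\subseteq[N].
\]
By the law of large numbers, $p(\mathcal G)\ge1/2$ for large $n$.

Put $Q=2^{\lfloor n(g-2\gamma)\rfloor}$. For $i\in[N]$, let $f_i$ be a uniformly random map from the alphabet of $x_i$ to $[Q]$, chosen independently. For a fixed $w\in[Q]^N$, let
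\[
\xi=\sum_{x\in\mathcal G}p(x)\,\mathbf 1\{f_i(x_i)=w_i\text{ for all }i\}.
\]
Then $\mathbb E\xi\ge Q^{-N}/2$. If $x$ and $x'$ agree in exactly the coordinates of $A$, both indicators equal one with probability $Q^{|A|-2N}$. If $A$ is empty, the indicators are independent. Therefore
\[
\operatorname{Var}\xi\le Q^{-2N}\sum_{A\ne\emptyset}Q^{|A|}2^{-n|A|(g-\gamma)}\le Q^{-2N}2^{N-n\gamma}.
\]
By Chebyshev's inequality, $\Pr(\xi=0)\le2^{N+2-n\gamma}$. Hence we can fix the maps so that all but a fraction $2^{N+2-n\gamma}$ of the vectors $w$ have a preimage $x\in\mathcal G$.

\textit{3) The dedicated cache code:} Given independent uniform files $w\in[Q]^N$, the server chooses such a preimage $x$ by a fixed rule and runs the code of Step~1 on it. A user requesting file $i$ decodes $x_i$ and outputs $f_i(x_i)=w_i$. The error probability vanishes as $n\to\infty$.

Let $n\to\infty$, then $\gamma\to0$, and then $F\to\infty$. In the limit, the cache size and the rate, normalized by the new file size $\log_2Q$, are at most $M_p/\varepsilon$ and $R/\varepsilon$. Thus $R^*_{\cL_1}(M_p/\varepsilon)\le R/\varepsilon$, which proves \eqref{eq:reduction}.

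\begin{thebibliography}{99}

\bibitem{MaN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1318--1332, 2020.

\bibitem{YMA1} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.

\bibitem{YMA2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp.~647--663, 2019.

\bibitem{PUE} E.~Parrinello, A.~\"Unsal, and P.~Elia, ``Coded caching with shared caches: Fundamental limits with uncoded prefetching,'' arXiv:1809.09422, 2018.

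\bibitem{PNR} E.~Peter, K.~K.~K. Namboodiri, and B.~S. Rajan, ``Coded caching with shared caches and private caches,'' arXiv:2209.00299, 2022.

\bibitem{NPR} K.~K.~K. Namboodiri, E.~Peter, and B.~S. Rajan, ``Placement delivery arrays for coded caching with shared and private caches,'' arXiv:2405.02687, 2024.

\bibitem{MT} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users, with and without demand privacy against colluding users,'' arXiv:2401.06894, 2024.

\bibitem{Tun} D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.

\bibitem{Tian} C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, Art.~603, 2018.

\bibitem{WBW} C.-Y. Wang, S.~Saeedi Bidokhti, and M.~Wigger, ``Improved converses and gap results for coded caching,'' arXiv:1702.04834, 2017.

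\bibitem{EvM} A.~El Gamal and E.~C. van der Meulen, ``A proof of Marton's coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~120--122, 1981.

\end{thebibliography}

\end{document}
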